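# TIME-INVARIANT NESTEROV'S MOMENTUM: ACCELERATION WITHOUT A SCHEDULE AND ITS EXACT PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum is run with constant coefficients in practice, whereas its $O(1/k^2)$ guarantee for convex problems relies on coefficients that change with $k$. We show that constant coefficients suffice for acceleration when the momentum is amortized over several time scales, and we determine the price. On smooth convex problems with a bounded initial level set, a time-invariant method can attain the rate $\phi(k)^2/k^2$ if and only if $\sum_k 1/(k\phi(k))<\infty$. With a fixed number $p$ of memory buffers, the least overhead over Nesterov's rate during $K$ iterations is of order $K^{1/p}$. On a bounded domain, our method also regains the accelerated rate after any change of objective, without a restart. If only the initial distance is bounded, no time-invariant method improves on $1/k$, even with unlimited memory.

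## 1 INTRODUCTION

Stochastic gradient descent with Nesterov's momentum is a standard tool for training neural networks (Sutskever et al., 2013), where the momentum parameter is a fixed number such as $0.9$. The optimal rates for general convex problems (Nesterov, 1983; Lan, 2012) are proved for a parameter that tends to $1$ on a schedule. The schedule must know when the optimization began, which is awkward if the objective changes during the run.

The paper *Amortized Nesterov's Momentum* (ANM) points out this mismatch. It builds momentum from averages of past iterates, and it spends extra memory on a variant whose iterations are identical. Its theorems nevertheless use a schedule. This suggests a question: *can memory of past iterates replace the schedule?*

The existing evidence is mostly negative. Constant momentum is known to give $O(1/k)$ (Ghadimi et al., 2015). Arjevani & Shamir (2016) rule out acceleration for time-invariant methods that store a fixed number of points, and Yarotsky & Velikanov (2025) reach a similar conclusion for stochastic quadratic problems. Constant coefficients do accelerate under known strong convexity (see Vernimmen et al., 2026), but enforcing it by regularization serves only one prescribed horizon. The closest positive result is due to Yarotsky (2025), whose stationary infinite-memory methods nearly double the convergence exponent on quadratics with power-law spectra.

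We answer the question as follows:

- **Constant coefficients accelerate.** One fixed method converges at rate $(\log k)^{2+o(1)}/k^2$ on convex composite problems with a bounded initial level set (Theorem 1). To our knowledge, no time-invariant method was known to improve on the order $1/k$ for this class.
- **The guarantee holds on every window.** On a bounded domain, the bound at iteration $t$ involves only the last $n$ gradients, for all $n$ at once. Noise and bias do not accumulate.
- **The logarithmic price is exact.** A summability test characterizes the attainable rates (Theorem 2).
- **The value of memory is exact.** With $p$ buffers the optimal overhead is $\Theta_p(K^{1/p})$ (Theorems 1 and 3).

The method has one real drawback: its rate involves the radius of the level set or of the domain, rather than the initial distance. Theorem 4 proves that this is unavoidable.

The idea is mechanical. With momentum parameter $1$, the iterate moves like a particle with almost no friction. An average over $m$ iterations acts as a damper for oscillations whose period is about $m$. In a bounded region, the energy of the particle determines how quickly it must turn around. We attach a weak damper to every dyadic scale, so that the current energy selects the damper that works.

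## 2 PRELIMINARIES: TIME-INVARIANT METHODS

**Notations** We minimize $F=f+h$, where $f:\mathbb R^d\to\mathbb R$ is convex and $h$ is proper, closed and convex. Constraints are included in $h$. We fix a minimizer $x^\star$ and an initial guess $x_0\in\operatorname{dom}h$, and set
$$R=\|x_0-x^\star\|,\qquad D_0=\sup\{\|x-x^\star\|:F(x)\le F(x_0)\}.$$
The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

**Time invariance** Let $h=0$ and let $f$ be $L$-smooth. A method is *time-invariant* if its queries $x_k$ and outputs $y_k$ have the form
$$x_k=x_0-\frac1L\sum_{i<k}\kappa_{k-i}\nabla f(x_i),\qquad y_k=x_0-\frac1L\sum_{i<k}\bar\kappa_{k-i}\nabla f(x_i)\tag{1}$$
for fixed real sequences $\kappa,\bar\kappa$. The weight of a gradient thus depends only on its age. Gradient descent, classical and Nesterov's momentum with constant parameters, and aggregated momentum (Lucas et al., 2019) are examples. Linearity matters here, since an unrestricted update could keep an iteration counter in its state.

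**Buffers** The method has *$p$ buffers* if (1) is generated by
$$s_{k+1}=As_k+b\,\nabla f(x_k)/L,\qquad s_0=0.$$
Here $s_k$ consists of $p$ vectors, $A\in\mathbb R^{p\times p}$, $b\in\mathbb R^p$, and $x_k-x_0$ and $y_k-x_0$ are fixed linear combinations of these vectors. Gradient descent has one buffer and Nesterov's method has two.

**Time-invariant vs. anytime** Anytime methods (Tsai et al., 2026; Vernimmen & Glineur, 2026) do not know when the run will stop, but their coefficients may depend on $k$. Time invariance also forbids this dependence.

## 3 MULTI-SCALE AMORTIZED MOMENTUM

Algorithm 1 uses amortization lengths $1=m_0<m_1<\cdots$ and positive weights $\beta_j$ such that
$$\beta_0\ge\tfrac12,\qquad \gamma\triangleq1-\sum_j\beta_j\ge0,\qquad \sum_j\beta_jm_j\le2.\tag{2}$$

---
**Algorithm 1** Multi-scale amortized momentum

**Input:** $x_0$, learning rate $\eta$, lengths $m_j$, weights $\beta_j$.
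**Initialize:** $y_0=x_0$ and $\tilde y_0^j=x_0$ for all $j$.

For $k=0,1,\dots$, obtain a gradient estimate $g_k$ at $x_k$ and set

1. $y_{k+1}=\operatorname{prox}_{\eta h}(x_k-\eta g_k)$.
2. $\tilde y^j_{k+1}=\tilde y^j_k+(y_{k+1}-\tilde y^j_k)/m_j$ for all $j$. {running averages}
3. $x_{k+1}=y_{k+1}+\sum_j\beta_j(\tilde y^j_{k+1}-\tilde y^j_k)$. {momentum}

**Output:** the current iterate $y_k$.

---

Each term in Step 3 is a difference of consecutive averages, as in ANM. With the single length $m_0=1$, the algorithm is Nesterov's method with constant momentum. For $h=0$, exact gradients and $\eta=1/(2L)$, it has the form (1).

**Option I (no horizon)** Choose a positive non-decreasing function $\phi$ with $\sum_{j\ge0}1/\phi(2^j)\le1$, for example a multiple of $\log^{1+\epsilon}(k+1)$. Set
$$m_j=2^j,\qquad \beta_j=\frac1{2^j\phi(2^j)}\quad(j\ge1),\qquad\gamma=0.$$
Each iteration is a finite computation with fixed weights, because
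$$x_k=y_k+\sum_{i=1}^kb_i(y_{k-i+1}-y_{k-i}),\qquad b_i=\sum_j\frac{\beta_j}{m_j}\Big(1-\frac1{m_j}\Big)^{i-1}.$$

**Option II ($p$ buffers)** Given $K$ and $2\le p\le\log_2K$, let $r=K^{1/p}$ and set
$$m_j=r^j,\qquad\beta_j=\frac{1}{pr^j}\quad(1\le j\le p-2),\qquad\gamma=\frac1{pr^{p-1}}.$$
It suffices to store $y_k$ and the $p-1$ differences in Step 3; see (5) below.

In both options $\beta_0$ is determined by $\gamma$, and (2) holds.

## 4 CONVERGENCE RESULTS

Fix an iteration $t$ and a window length $1\le n\le t$. Let $\mathbb E_k$ denote expectation given everything that precedes $g_k$.

**Assumptions.** *For some $L,D>0$ and $M,\sigma,\zeta\ge0$:*

*(a)* $0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|$ *for all $x,y\in\mathbb R^d$, where $\nabla f$ is a subgradient if $M>0$.*

*(b)* $\|\mathbb E_kg_k-\nabla f(x_k)\|\le\zeta$ *and* $\mathbb E_k\|g_k-\mathbb E_kg_k\|^2\le\sigma^2$ *for $t-n\le k<t$.*

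*(c)* $\mathbb E\|y_k-x^\star\|^2\le D^2$ *for $0\le k\le t$.*

If $\operatorname{dom}h$ has diameter at most $D$, then (c) is automatic and the gradients before the window can be arbitrary. Proofs for this section are in Appendix A.

**Theorem 1.** *Run Algorithm 1 with $\eta\le1/(2L)$. Let $\Phi(n)=\phi(n)^2$ for Option I and $\Phi(n)=p^2K^{1/p}\max\{1,n/K\}$ for Option II.*

*(a) Under the assumptions above,*
$$\mathbb EF(y_t)-F(x^\star)\le C\left(\frac{\Phi(n)D^2}{\eta n^2}+\eta n(\sigma+M)^2+\eta n^2\zeta^2\right).\tag{3}$$

*(b) If $f$ is $L$-smooth and all gradients are exact, then $F(y_k)\le F(x_0)$ for all $k$. With $\eta=1/(2L)$,*
$$F(y_k)-F(x^\star)\le\frac{C\,\Phi(k)LD_0^2}{k^2}\qquad\text{for all }k\ge1.\tag{4}$$

*Remarks:* The window length is not an input, so we may choose it in the analysis. Consider Option I on a domain of diameter $D$.

(a) **Noise.** Let $\zeta=0$ and $\eta=\min\{1/(2L),\,D\phi(K)/((\sigma+M)K^{3/2})\}$. At every $t\ge K$, the expected error is
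$$O\big(\phi(K)^2LD^2/K^2+\phi(K)(\sigma+M)D/\sqrt K\big).$$
Up to $\phi$, this is the optimal rate that Lan (2012) and ANM obtain with a schedule.

(b) **Recovery.** Let $M=\sigma=0$ and $\eta=1/(2L)$. Suppose the objective changes arbitrarily and then stays fixed. After $n$ further iterations the error is $O(\phi(n)^2LD^2/n^2)$, although the algorithm never detects the change.

(c) **Tracking.** In the same setting, let $g_k=\nabla f_k(x_k)$ with $\sup_x\|\nabla f_{k+1}(x)-\nabla f_k(x)\|\le\varrho\le LD$. Apply (3) to $f_t$ with $n=\lceil(LD/\varrho)^{1/3}\rceil$ and $\zeta=n\varrho$. For every $t\ge n$, the error on the current objective is $O(\phi(n)^2L^{1/3}D^{4/3}\varrho^{2/3})$. The drift $\varrho$ need not be known.

**Connections with other momentum** Multi-step inertial schemes appear in Liang et al. (2016), and Lucas et al. (2019) propose several buffers as passive dampers. Maier et al. (2023) let the energy determine the friction through a nonlinear feedback that uses the optimal value. Algorithm 1 obtains this effect with a fixed linear filter. Our proof combines an energy with a position–momentum product, a standard device for damped dynamics (e.g., Cabot et al., 2009), and applies it one scale at a time.

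## 5 LOWER BOUNDS

For a method (1), let $\varepsilon_k$ be the supremum of $(f(y_k)-f(x^\star))/(LR^2)$ over the scalar quadratics $f(x)=\frac\lambda2(x-x^\star)^2$ with $0<\lambda\le L$. These functions have $D_0=R$. Proofs for this section are in Appendix B.

**Theorem 2.** *Let $\phi$ be positive and non-decreasing, with $\phi(k)/k$ non-increasing. If a time-invariant method satisfies $\varepsilon_k\le\phi(k)^2/k^2$ for all $k\ge1$, then $\sum_{j\ge0}1/\phi(2^j)\le C$.*

*Consequently, some time-invariant method attains $O(LD_0^2\phi(k)^2/k^2)$ uniformly over $L$-smooth convex functions if and only if*
$$\sum_{k\ge1}\frac1{k\phi(k)}<\infty.$$

*Understandings:* The rate $\log^{2+\epsilon}k/k^2$ is attainable, while $\log^2k/k^2$ is not. The proof associates a probability measure on frequencies with the method. Each time scale needs a share of this measure, and the shares add up to at most one. Option I allocates $\beta_jm_j=1/\phi(2^j)$ to scale $j$.

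**Theorem 3.** *Suppose that a time-invariant method has $p$ buffers and that $y_k\to x^\star$ on each of the quadratics above. Then for every $K\ge1$,*
$$\max_{1\le k\le K}k^2\varepsilon_k\ge c_pK^{1/p}.$$

*Remark:* Option II matches this bound for every fixed $p\ge2$. A third buffer, for instance, lowers the best overhead from $K^{1/2}$ to $K^{1/3}$. With $p=\lfloor\log_2K\rfloor$, the error is $O(LD_0^2\log^2K/\min\{k,K\}^2)$. Theorem 2, applied with $\phi(k)$ proportional to $\max\{1,k/K\}$, shows that unlimited memory improves this guarantee by at most a constant.

**Theorem 4.** *For every time-invariant method,*
$$\limsup_{k\to\infty}\ k\cdot\sup_f\frac{f(y_k)-f(x^\star)}{LR^2}\ge\frac1{100},$$
*where $f$ ranges over $L$-smooth convex functions on $\mathbb R$. This remains true if the queries $x_1,x_2,\dots$ follow any deterministic rule and only the outputs have the form (1).*

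*Remark:* Quadratics cannot witness Theorem 4, since applying (4) along each eigenvector gives the accelerated rate with $R$ in place of $D_0$. If an upper bound on $R$ is known, projecting onto a ball in Step 1 restores acceleration for all smooth convex functions.

## 6 CONCLUSIONS

Averages of past iterates can replace the momentum schedule. We determined the attainable rates and the exponent gained from each buffer, and showed that a bound on the initial distance alone is not enough. Our lower bounds concern deterministic linear methods with one gradient per iteration. They do not cover periodic or random coefficients, such as those of the two ANM variants. We have not optimized $c_p$ or evaluated the method empirically.

# Appendices

## A PROOFS FOR SECTION 4

Replacing $F$ by $\eta F$, we assume $\eta=1$ and $L\le1/2$. For random vectors, write $(a,b)=\mathbb E\langle a,b\rangle$ and $|a|^2=(a,a)$. Define
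$$z_k=y_k-x^\star,\qquad v_k^j=\tilde y^j_k-\tilde y^j_{k-1},\qquad v_k=v_k^0,\qquad u_k=\sum_j\beta_jv_k^j=x_k-y_k,$$
with $v_0^j=0$. Every $\tilde y_k^j$ is a convex combination of iterates. Hence Step 2 and Assumption (c) give
$$v^j_{k+1}=v_k^j+\frac{v_{k+1}-v_k^j}{m_j},\qquad |v_k^j|\le\frac{2D}{m_j}.\tag{5}$$

Let $a_j=\beta_jm_j$, $\nu=2(\sigma+M)^2$ and $\mathcal N=n\nu+n^2\zeta^2$. We use the quantities
$$\Delta_k=\mathbb EF(y_k)-F(x^\star),\qquad V_k=\sum_ja_j|v_k^j|^2,\qquad\mathcal E_k=\Delta_k+\tfrac12V_k,$$
$$P_k=\sum_ja_jv_k^j,\qquad G_k=(z_k,P_k)+\tfrac\gamma2|z_k|^2,\qquad Q_k=\sum_j\beta_j|v_{k+1}-v_k^j|^2+\gamma|v_{k+1}|^2.$$
By (2) and the Cauchy–Schwarz inequality,
$$|u_k|^2\le V_k,\qquad |P_k|^2\le2V_k,\qquad|v_k|^2\le4\mathcal E_k.\tag{6}$$

### A.1 ONE ITERATION

**Lemma 1.** *For $t-n\le k<t$,*
$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac18Q_k+\zeta|v_{k+1}|+\nu,\tag{7}$$
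$$\Delta_{k+1}\le G_k-G_{k+1}+\tfrac32\big(V_k+|v_{k+1}|^2\big)+\zeta D+\nu.\tag{8}$$

*Proof.* Let $w\in\{y_k,x^\star\}$. The optimality condition of the proximal step and Assumption (a) give
$$h(y_{k+1})\le h(w)+\langle x_k-g_k-y_{k+1},y_{k+1}-w\rangle,$$
$$f(y_{k+1})\le f(w)+\langle\nabla f(x_k),y_{k+1}-w\rangle+\tfrac14\|y_{k+1}-x_k\|^2+M\|y_{k+1}-x_k\|.$$
Add these and take expectations, noting that $(g_k-\mathbb E_kg_k,\,x_k-w)=0$. Since $(\sigma+M)|y_{k+1}-x_k|\le\frac18|y_{k+1}-x_k|^2+\nu$, we obtain
$$\mathbb E[F(y_{k+1})-F(w)]\le\tfrac12|x_k-w|^2-\tfrac12|y_{k+1}-w|^2-\tfrac18|v_{k+1}-u_k|^2+\zeta|y_{k+1}-w|+\nu.\tag{9}$$

Convexity of the squared norm in (5) yields
$$m_j\big(|v^j_{k+1}|^2-|v_k^j|^2\big)\le|v_{k+1}|^2-|v_k^j|^2,\tag{10}$$
and therefore
$$V_{k+1}\le V_k+|v_{k+1}|^2-\sum_j\beta_j|v_k^j|^2.\tag{11}$$
Put $S_k=\sum_j\beta_j|v_k^j|^2-|u_k|^2\ge0$. Expanding squares shows that $Q_k=S_k+|v_{k+1}-u_k|^2$. Adding half of (11) to (9) with $w=y_k$ proves (7).

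For (8), note that (5) implies $u_k-v_{k+1}=P_k-P_{k+1}-\gamma v_{k+1}$. Hence
$$\tfrac12|z_k+u_k|^2-\tfrac12|z_{k+1}|^2=G_k-G_{k+1}+(v_{k+1},P_{k+1})+\tfrac12|u_k|^2-\tfrac{1-\gamma}2|v_{k+1}|^2.$$
By (6) and (11), $(v_{k+1},P_{k+1})\le V_k+\frac32|v_{k+1}|^2$. Now apply (9) with $w=x^\star$. ∎

Let $t-n<s\le t$ and $\bar{\mathcal E}=\max_{s\le k\le t}\mathcal E_k$, which is finite by (9). Summing (7) gives $\bar{\mathcal E}\le\mathcal E_s+n\nu+2n\zeta\bar{\mathcal E}^{1/2}$, so
$$\max_{s\le k\le t}\mathcal E_k\le2\mathcal E_s+4\mathcal N.\tag{12}$$

### A.2 ONE SCALE

For $\omega>0$, with the convention $1/0=\infty$, define
$$\mathcal T(\omega)=\frac\gamma{\omega^2}+\min\left\{\frac1\gamma,\ \min_j\frac{1+(m_j\omega)^{-2}}{\beta_j}\right\}.$$
The AM–GM inequality and $a_j\le2$ imply $\mathcal T(\omega)\ge1/\omega$.

**Lemma 2.** *There is an absolute constant $\theta\in(0,1/2]$ with the following property. Let $\mathcal L=D^2\omega^2$ and $t-n<s<s+N\le t$. If*
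$$\mathcal E_s\le\mathcal L,\qquad\mathcal N\le\theta^2\mathcal L,\qquad N\ge\mathcal T(\omega)/\theta^2,$$
*then $\mathcal E_{s+N}\le\mathcal L/4$.*

*Proof.* The constants below do not depend on $\theta$. Write $\operatorname{avg}$ for the average over $k=s,\dots,s+N-1$.

By (12), $\mathcal E_k\le3\mathcal L$ for $s\le k\le s+N$. The error terms in (7) therefore sum to at most $2n\zeta\sqrt{3\mathcal L}+n\nu\le C\theta\mathcal L$. It follows that
$$\operatorname{avg}Q_k\le C\mathcal L/N,\qquad\mathcal E_{s+N}\le\operatorname{avg}\mathcal E_{k+1}+C\theta\mathcal L.\tag{13}$$

*Step 1: $\operatorname{avg}|v_{k+1}|^2\le C\theta\mathcal L$.* If the minimum in $\mathcal T(\omega)$ is $1/\gamma$, this follows from $Q_k\ge\gamma|v_{k+1}|^2$. Otherwise let $j$ attain the minimum, and put $d_k=v_{k+1}-v_k^j$. Then
$$\operatorname{avg}|d_k|^2\le\frac{C\mathcal L}{\beta_jN}\le C\theta^2\mathcal L\min\{1,m_j^2\omega^2\},\qquad\frac1N\le\theta^2a_j\omega.$$
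From (5),
$$|v_{k+1}|^2=(z_{k+1},v^j_{k+1})-(z_k,v_k^j)-\frac{(z_k,d_k)}{m_j}+\Big(1-\frac1{m_j}\Big)(v_{k+1},d_k).$$
Average this identity and use $|v_k^j|^2\le6\mathcal L/a_j$ at the two endpoints. This gives
$$\tfrac12\operatorname{avg}|v_{k+1}|^2\le\frac{2D}N\sqrt{\frac{6\mathcal L}{a_j}}+\frac D{m_j}\operatorname{avg}|d_k|+\tfrac12\operatorname{avg}|d_k|^2\le C\theta\mathcal L.$$

*Step 2: $\operatorname{avg}V_k\le C\theta\mathcal L$.* Consider any $j$. If $m_j\le1/(\theta\omega)$, then $m_j/N\le\theta$, and (10) gives
$$\operatorname{avg}|v_k^j|^2\le\operatorname{avg}|v_{k+1}|^2+\theta|v_s^j|^2.$$
If $m_j>1/(\theta\omega)$, then (5) gives $|v_k^j|^2\le4\theta^2\mathcal L$. Multiply by $a_j$ and sum, using $\sum_ja_j\le2$ and $V_s\le2\mathcal L$.

*Step 3.* For $s\le k\le s+N$,
$$\frac{|G_k|}N\le\frac{D\sqrt{12\mathcal L}+\gamma D^2}N\le C\theta^2\mathcal L.$$
Since $n\ge N\ge1/\omega$, we also have $\zeta D\le n\zeta\sqrt{\mathcal L}\le\theta\mathcal L$. Averaging (8) now gives $\operatorname{avg}\Delta_{k+1}\le C\theta\mathcal L$, and (11) gives the same bound for $\operatorname{avg}V_{k+1}$.

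By (13), $\mathcal E_{s+N}\le C\theta\mathcal L$. A sufficiently small $\theta$ completes the proof. ∎

### A.3 PROOF OF THEOREM 1

Let $s_0=t-n+1$. By (5), $|u_k|\le2D$ and $V_k\le4D^2$. Thus (9) with $w=x^\star$ gives $\mathcal E_{s_0}\le7D^2+\mathcal N$. Put
$$\omega_i=2^{2-i},\qquad\mathcal L_i=D^2\omega_i^2,\qquad N_i=\lceil\mathcal T(\omega_i)/\theta^2\rceil\le C\mathcal T(\omega_i).$$
Let $I\ge0$ be the largest integer with $\sum_{i<I}N_i\le n-1$.

If $\mathcal N>\theta^2\mathcal L_0$, then $\mathcal E_{s_0}\le C\mathcal N$. Otherwise $\mathcal E_{s_0}\le\mathcal L_0$, and we apply Lemma 2 at $\omega_0,\omega_1,\dots$ until either $i=I$ or $\mathcal N>\theta^2\mathcal L_i$. In every case, (12) and the maximality of $I$ give
$$\Delta_t\le C(4^{-I}D^2+\mathcal N),\qquad n\le C\sum_{i\le I}\mathcal T(\omega_i).\tag{14}$$

For Option I, the choice $j=i+1$ gives $\mathcal T(\omega_i)\le2^{i+2}\phi(2^{i+1})$. Hence $n\le C2^I\phi(2^{I+1})$. Either $2^{I+1}>n$ or $\phi(2^{I+1})\le\phi(n)$. Since $\phi\ge1$, both cases give $2^{-I}\le C\phi(n)/n$.

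For Option II, we have $\beta_j\ge1/(pm_j)$ for all $j$. If $r^{3/2-p}\le\omega\le4$, some $j$ satisfies $r^{-1/2}\le m_j\omega\le4r^{1/2}$. If $\omega<r^{3/2-p}$, then $1/\gamma\le p\sqrt r/\omega$. In both cases,
$$\mathcal T(\omega)\le5p\sqrt r/\omega+\gamma/\omega^2.$$
Hence $n\le C(p\sqrt r\,2^I+\gamma4^I)$. Since $\gamma\le r/K$, we get $4^{-I}\le C(p^2r/n^2+\gamma/n)\le C\Phi(n)/n^2$.

Substituting into (14) and undoing the scaling proves (a).

The derivation of (7) does not use $D$. With exact gradients and $M=0$, it gives $\Delta_k\le\mathcal E_k\le\mathcal E_0=\Delta_0$. So Assumption (c) holds with $D=D_0$, and (b) follows from (a) with $n=t=k$. ∎

## B PROOFS FOR SECTION 5

### B.1 GENERATING FUNCTIONS

Normalize $L=1$. For the quadratic with curvature $\lambda\in(0,1]$, take $x_0-x^\star=1$ and write $e_k(\lambda)=y_k-x^\star$. Then $|e_k(\lambda)|\le\sqrt{2\varepsilon_k/\lambda}$. Since $e_1(\lambda)=1-\bar\kappa_1\lambda$, we have $2e_1(\frac12)-e_1(1)=1$, and hence
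$$\varepsilon_1\ge1/36.\tag{15}$$
Let $H,\bar H,E_\lambda$ be the formal power series in $z$ with coefficients $\kappa_k,\bar\kappa_k,e_k(\lambda)$, where $\kappa_0=\bar\kappa_0=0$. From (1),
$$T_\lambda\triangleq1-(1-z)E_\lambda=\frac{\lambda\bar H}{1+\lambda H}.$$
Write $T=T_1$. The next lemma is the omitted-ray argument of gain-margin theory (Tannenbaum, 1980; Ugrinovskii et al., 2023).

**Lemma 3.** *Suppose $\bar H\ne0$ and each sequence $(e_k(\lambda))_k$ is bounded. Then $1+H=\Psi^2$, where $\Psi$ is analytic on the unit disk, $\operatorname{Re}\Psi>0$, $\Psi(0)=1$, and $\Psi$ is real on $(-1,1)$.*

*Proof.* Each $T_\lambda$ is analytic on the disk, and
$$T_\lambda(1+\lambda H)=\lambda T(1+H).\tag{16}$$
Since $T_{1/2}\not\equiv T$, solving (16) at $\lambda=1/2$ extends $H$ meromorphically to the disk.

Suppose that $H$ takes a value in $(-\infty,-1]\cup\{\infty\}$. By the open mapping theorem, it takes the value $-1/\lambda$ for uncountably many $\lambda\in(0,1)$. Then (16) gives $T$ uncountably many zeros, contradicting $\bar H\ne0$. So we may take $\Psi$ to be the principal square root of $1+H$. ∎

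By Herglotz's theorem, $U=\operatorname{Re}\Psi$ is the Poisson integral of a probability measure $\mu$ on the circle. We use Harnack's inequality and the Schwarz–Pick bounds
$$|\Psi(z)|\le\frac{1+|z|}{1-|z|},\qquad|\Psi'(z)|\le\frac{2U(z)}{1-|z|}.\tag{17}$$
We also use the radial maximal inequality (Rudin, 1987, Chapters 7 and 11). For a positive measure of mass $m$, the angles at which the radial supremum of its Poisson integral exceeds $\ell$ form a set of length at most $Cm/\ell$.

### B.2 PROOF OF THEOREM 2

If $\bar H=0$, then $\phi(k)\ge k/\sqrt2$ and the bound is immediate. Otherwise Lemma 3 applies.

Fix an integer $j$, and let $\omega=2^{-j}$, $n=4^j$ and $B=\phi(n)$. We show that
$$\mu([\omega/2,4\omega])\ge c/B\qquad\text{if }j\ge j_0\text{ and }B\le2^{j/2},\tag{18}$$
where $j_0$ is a sufficiently large absolute constant. Note that $\omega B\le2^{-j/2}$ under these conditions.

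For $\xi\ge1$ and $\lambda=1/(1+\xi^2)$, identity (16) gives
$$W\triangleq\frac{E_\lambda-E_1}\xi=\frac T{1-z}\cdot\frac\xi{\xi^2+\Psi^2},\qquad
\frac{W'}W=\frac{T'}T+\frac1{1-z}-\frac{2\Psi\Psi'}{\xi^2+\Psi^2}.\tag{19}$$
For $k\ge1$, the $k$-th coefficient of $W$ has modulus at most $4\phi(k)/k$. Also $\phi(k)\le B(1+k/n)$. Writing $\delta=1-|z|$, we obtain for $\delta\ge1/n$ and every $\xi\ge1$
$$\delta|W'|\le8B,\qquad\delta|E_1'|\le3B,\qquad|E_1|\le1+3B\ln n.\tag{20}$$
The last bound follows by radial integration. If also $|1-z|\le3\omega$, then $|T-1|$ and $\delta|T'|$ are at most $Cj2^{-j/2}$. So for $j\ge j_0$,
$$|T|\ge\tfrac12,\qquad\delta|T'/T|\le\tfrac1{50}.\tag{21}$$

*Step 1: the real axis.* At $z=1-\omega$, choose $\xi=\max\{1,4\Psi(z)\}$. By (17), (19) and (21),
$$\delta|W'/W|\ge1-\tfrac1{50}-\tfrac14\ge\tfrac12.$$
Thus $1/(4\omega\xi)\le|W|\le16B$. For $j\ge j_0$ this forces $\xi>1$, so $U(1-\omega)\ge1/(256\omega B)$. Harnack's inequality now gives an absolute $c_1\in(0,1/480]$ with
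$$U\big((1-\omega/100)e^{i\vartheta}\big)\ge\frac{c_1}{\omega B}\qquad\text{for all }\vartheta\in[\omega,2\omega].\tag{22}$$

*Step 2: near the circle.* Let $z=(1-\delta)e^{i\vartheta}$ with $\vartheta\in[\omega,2\omega]$ and $1/n\le\delta\le\omega/100$. Then $\omega/2\le|1-z|\le3\omega$. We claim that at such a point,
$$U\ge1\ \text{ and }\ \delta|\Psi'|\ge U/4\quad\Longrightarrow\quad U\ge\frac1{480\,\omega B}.\tag{23}$$
Choose $\xi=|\Psi(z)|$, so that $|\xi^2+\Psi^2|=2\xi U$. The last term in (19) has modulus $|\Psi'|/U$. Hence $\delta|W'/W|\ge\frac14-\frac2{50}\ge\frac15$. By (20) and (21), $1/(12\omega U)\le|W|\le40B$, which proves (23).

*Step 3: the mass of the arc.* Split $U=U_{\rm near}+U_{\rm far}$ according to the restrictions of $\mu$ to $[\omega/2,4\omega]$ and its complement. Let $\ell=c_1/(2\omega B)$, which is at least $1$ for $j\ge j_0$.

Suppose that $U_{\rm near}\le\ell/10$ along an entire radius with angle $\vartheta\in[\omega,2\omega]$. On this radius, $U_{\rm far}\le C\delta/\omega^2$. By (22) and continuity, some point with $\delta<\omega/100$ has $U=\ell$. At that point $U_{\rm far}\ge0.9\ell$, so $\delta\ge c\omega/B\ge1/n$ for $j\ge j_0$.

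With $\rho=1-\delta$, the Poisson kernel $\mathcal P=(1-\rho^2)/|1-\rho e^{i\alpha}|^2$ satisfies
$$-\delta\,\partial_\rho\log\mathcal P\ge\frac{2\rho}{1+\rho}-\frac{2\delta}{|1-\rho e^{i\alpha}|}.$$
The right side is always at least $-2$. For the far part of $\mu$ we have $|1-\rho e^{i\alpha}|\ge\omega/4$, so it is at least $0.9$. Hence
$$\delta|\Psi'|\ge-\delta\,\partial_\rho U\ge0.9\,U_{\rm far}-2U_{\rm near}\ge\ell/4.$$
Now (23) gives $U\ge2\ell$, a contradiction.

The radial supremum of $U_{\rm near}$ therefore exceeds $\ell/10$ at every angle in $[\omega,2\omega]$. The maximal inequality gives $\mu([\omega/2,4\omega])\ge c\omega\ell$, which is (18).

*Step 4: summation.* Each point lies in at most four of the arcs in (18). So the indices covered by (18) contribute at most $C$ to $\sum_j1/\phi(4^j)$. By (15), $\phi\ge1/6$, and the other indices contribute at most $6j_0+\sum_j2^{-j/2}$. Finally,
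$$\sum_j1/\phi(2^j)\le2\sum_j1/\phi(4^j)\le C.$$
The characterization follows from Cauchy's condensation test and from Theorem 1b, applied to a constant multiple of $\phi$. ∎

### B.3 PROOF OF THEOREM 3

We find a range of scales that no buffer serves, and then exhibit a slowly decaying mode. The contour identity in Step 2 is in the spirit of Bode's sensitivity integral, and Step 3 is a form of Turán's power-sum argument.

Let $r=K^{1/p}$. By (15), we may assume that $r$ exceeds a large constant depending on $p$. We may also assume $k^2\varepsilon_k\le r$ for $1\le k\le K$, since otherwise we are done. Convergence implies the hypotheses of Lemma 3.

In the variable $w=1/z$ we have $H=a/q$ and $\bar H=\bar a/q$, where $q$ is monic and $\deg a,\deg\bar a<\deg q\le p$. Cancel any factor common to all three polynomials. Set
$$\chi_\lambda=q+\lambda a,\qquad\text{so that}\qquad T_\lambda=\frac{\lambda\bar a}{\chi_\lambda},\qquad J_\lambda(w)\triangleq\frac{1-T_\lambda}{w-1}=\sum_{k\ge0}e_k(\lambda)w^{-k-1}.$$
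Since $e_k(\lambda)\to0$, all poles of $J_\lambda$ lie in the open unit disk. This has three consequences.

- The product $\chi_\lambda J_\lambda$ is a polynomial.
- We have $T_\lambda\to1$ as $w\to1$. Taking $\lambda$ small shows that $q(1)=0$.
- For all but finitely many $\lambda$, the polynomials $\chi_\lambda$ and $\bar a$ are coprime. For these $\lambda$, every root of $\chi_\lambda$ lies in the open unit disk.

At most $p-1$ roots of $q$ differ from $1$. Hence one of the $p$ intervals $(r^{-j-1},r^{-j})$, $0\le j<p$, contains no distance from $1$ to a root of $q$. Call it $(\omega_1,\omega_2)$. Let $\rho=\omega_2/2$, and let $\Gamma$ be the circle $|w-1|=\rho$. Fix $\lambda\in[\omega_1\omega_2/2,\omega_1\omega_2]$ outside the finite exceptional set.

*Step 1: bounds on $\Gamma$.* For $k\le K$ we have $|e_k(1)|\le\sqrt{2r}$. Along each arithmetic progression with difference $\lfloor K/p\rfloor$, this sequence satisfies a recurrence of order $p$ with roots in the unit disk. The companion matrix has norm at most $C_p$. By its Schur form, its $i$-th power has norm at most $C_p(1+i)^p$. Therefore
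$$|e_k(1)|\le C_p\sqrt r\,(1+k/K)^p\qquad\text{for all }k.$$

On the segment $w\in[1+\rho/2,1+\rho]$ we have $1-z\ge1/K$, so $|T|\le C_p\sqrt r$. By (17) and $\bar H=T\Psi^2$, on this segment
$$|H|\le C_p/\rho^2,\qquad|\bar H|\le C_p\sqrt r/\rho^2.$$
These bounds extend to $\Gamma$ with larger $C_p$. Indeed, $|q|$ varies by a factor of at most $5^p$ on the annulus $\rho/2\le|w-1|\le\rho$. Moreover, by equivalence of norms after rescaling, the maximum modulus on $\Gamma$ of a polynomial of degree less than $p$ is at most $C_p$ times its maximum modulus on the segment. For large $r$ we conclude that on $\Gamma$,
$$|\lambda H|\le C_p/r\le\tfrac12,\qquad|T_\lambda|\le C_p/\sqrt r.\tag{24}$$

*Step 2: the inner roots decay slowly.* Call a root *inner* or *outer* according to its position relative to $\Gamma$, counting multiplicity. By (24) and Rouché's theorem, $\chi_\lambda$ has no root on $\Gamma$ and has as many inner roots as $q$. In particular it has at least one.

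Denote the roots of $\chi_\lambda$ and $q$ by $w_i$ and $w_i^0$. The residue theorem and integration by parts give
$$\sum_{\rm inner}\log w_i-\sum_{\rm inner}\log w_i^0=-\frac1{2\pi\mathrm i}\oint_\Gamma\log(1+\lambda H)\,\frac{dw}w.$$
The right side has modulus at most $C_p\rho/r\le C_p\omega_1$. Each inner root of $q$ satisfies $|\log w_i^0|\le2\omega_1$. With $N=\lfloor1/((p+1)\omega_1)\rfloor$, it follows that
$$\prod_{\rm inner}|w_i|^N\ge c_p.\tag{25}$$

*Step 3: the inner roots appear in the output.* For an outer root $w_i$, the average of $w_i^l$ over $1\le l\le\lceil4/\rho\rceil$ has modulus at most $1/2$. So some $l_i$ in this range has $|1-w_i^{l_i}|\ge1/2$. Define
$$\Pi(w)=\prod_{\rm outer}(w^{l_i}-w_i^{l_i}).$$
Then $|\Pi(1)|\ge2^{-p}$ and $|\Pi|\le C_p$ on $\Gamma$. The moduli of its coefficients sum to at most $2^p$, and $\deg\Pi\le N$ for large $r$.

Let $S$ be the forward shift on sequences, and put $\hat e=\Pi(S)e(\lambda)$. All poles of $\Pi J_\lambda$ lie inside $\Gamma$, so
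$$\hat e_0=\frac1{2\pi\mathrm i}\oint_\Gamma\Pi(w)\frac{1-T_\lambda}{w-1}\,dw.$$
By (24), $|\hat e_0-\Pi(1)|\le C_p/\sqrt r$. Hence $|\hat e_0|\ge c_p$ for large $r$.

The operator $\prod_{\rm inner}(S^N-w_i^N)$ annihilates $\hat e$. Evaluating this relation at index $0$ and using (25) gives
$$c_p\le2^p\max_{1\le j\le p}|\hat e_{jN}|\le4^p\max_{N\le k\le(p+1)N}|e_k(\lambda)|.$$
Since $(p+1)N\le1/\omega_1\le K$, some $k\le K$ satisfies $k^2\varepsilon_k\ge c_pN^2\lambda\ge c_pr$. ∎

### B.4 PROOF OF THEOREM 4

A method that moves quickly on a gentle slope must give old gradients large weights. We show that a steep initial slope then makes it overshoot.

Take $L=1$ and $x_0=0$. For $a,b\in(0,1]$, define $f_{a,b}$ by
$$f_{a,b}(1)=0,\qquad f_{a,b}'(x)=\max\{-a,\min\{x-1,b\}\}.$$
This function is convex and $1$-smooth, with minimizer $1$. Let $\delta_k$ be the supremum of $f_{a,b}(y_k)$ over this family. It is finite because all gradients have modulus at most $1$. Suppose, for a contradiction, that $\limsup_k k\delta_k<1/100$.

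For a member of the family, let $g_k=-f_{a,b}'(x_k)$, so that $g_0=a$ and $-b\le g_k\le a$. The sequences $g_k$ and $y_k$ are bounded. Their generating functions are therefore analytic on the disk, and they satisfy $Y=\bar HG$. In particular, $\bar H$ extends meromorphically to the disk. It has no pole at any $z\in(0,1)$, since $G(z)>0$ when $a=1$ and $b$ is small. Hence
$$\Lambda(s)=s|\bar H(e^{-s})|$$
is continuous for $s>0$.

Define
$$\pi_k=s(e^{-sk}-e^{-4sk}),\qquad\bar y=\sum_k\pi_ky_k=s\big(Y(e^{-s})-Y(e^{-4s})\big).$$
As $s\to0$, we have $\sum_k\pi_k\to3/4$ and $\limsup s^{-1}\sum_k\pi_k\delta_k\le(\ln4)/100$. If $a,b\ge s/10$, then $f_{a,b}(x)\ge\frac s{10}|x-1|-\frac{s^2}{200}$. It follows that $|\bar y-3/4|\le(\ln4)/10+o(1)$, uniformly in such $a,b$. So for all small $s$,
$$\tfrac12\le\bar y\le1.\tag{26}$$

First take $a=b=s/10$. For small $s$, we have $|G(e^{-s})|\le1/5$ and $|G(e^{-4s})|\le1/10$. By (26),
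$$\tfrac12\le\tfrac15\Lambda(s)+\tfrac1{40}\Lambda(4s),\qquad\text{so}\qquad\limsup_{s\to0}\Lambda(s)\ge\tfrac{20}9.$$

Next take $a=1$ and $b=s/10$, and let $G_+=\sum_ke^{-sk}\max\{g_k,0\}\ge1$. The negative gradients contribute at most $1/5$ in modulus to each of $G(e^{-s})$ and $G(e^{-4s})$. Hence $G(e^{-s})\ge\frac45G_+$ and $0<G(e^{-4s})\le G_+$. By (26), for all small $s$,
$$\tfrac45\Lambda(s)\le1+\tfrac14\Lambda(4s).$$
Iterating this inequality from an interval $[s_0,4s_0]$, on which $\Lambda$ is bounded, gives $\limsup_{s\to0}\Lambda(s)\le20/11$. This contradicts the lower bound $20/9$. ∎
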